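# The Cluster Depth Tests at High Sampling Rates: Vanishing Power for Lipschitz Effects in Rough Powered Exponential Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster depth tests of Frossard and Renaud were designed to exploit the temporal resolution of M/EEG. We ask what happens to their power when that resolution increases. We study a Gaussian model with exact null distributions, in which a fixed window is divided into $m$ sampling steps. The noise has autocovariance $\exp(-|t|^\kappa)$ with $0<\kappa<2$, and the level is below an explicit bound. For every fixed Lipschitz effect that vanishes near the ends of the window, however large, the probability of making any discovery tends to zero. The correction across depths amounts to an order of $(\log m)^{1+1/\kappa}$ tests. A single Lipschitz bump needs an amplitude of order $\sqrt{\log\log m}$, and we find the exact constant. In contrast, a fixed, sufficiently large amplitude remains detectable for smooth noise and for square-shaped effects. A logarithmic weighting of the depths restores this property for Lipschitz effects in rough noise.

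## 1 Introduction

Frossard and Renaud (2022) introduced the cluster depth tests to time effects in M/EEG. The cluster mass test (Bullmore et al., 1999; Maris & Oostenveld, 2007) cannot do this, since its conclusions concern whole clusters (Sassenhagen & Draschkow, 2019). Their procedure indexes each time point by its depth, that is, its distance to the head or to the tail of its cluster. Every depth has its own null distribution, and the step-down method of Troendle (1995) corrects for the number of depths. A time point is declared significant when it is rejected from both sides.

Depths are counted in samples, so the family of tests changes with the sampling rate. This matters little for the max-$T$ procedure (Westfall & Young, 1993). Its critical value never exceeds a quantile of the supremum of the continuous noise, so it detects a large effect at all high sampling rates. It is natural to ask whether the cluster depth tests share this property.

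To our knowledge, the question has not been raised. Frossard and Renaud (2022) state a theorem on the family-wise error rate (FWER), which we do not use, and assess power by simulation with 400 time points. Rousselet (2025) compares onset estimators, also by simulation. We know of no theoretical result on the power of the procedure.

### 1.1 Multiple Comparisons across Scales

The closest results concern scan statistics. Darling and Erdős (1956) found an iterated logarithm in the maximum of standardized sums. Siegmund and Venkatraman (1995) and Kabluchko (2007) studied the maximum of standardized increments, which is dominated by short intervals. The resulting loss of power at long intervals can be removed by scale-dependent penalties (Dümbgen & Spokoiny, 2001) or scale-dependent levels (Walther, 2010; Walther & Perry, 2022). Our weighting borrows the latter idea.

Those results do not cover the cluster depth tests. Here an interval must start at a threshold crossing and stay above the threshold, the correction is step-down, and a discovery needs two rejections. Steep cluster heads are related to the fast points of Khoshnevisan, Peres and Xiao (2000) and Khoshnevisan and Shi (2000), but we need their probabilities up to constant factors. We obtain these by a double sum argument in the manner of Pickands (1969), combined with local nondeterminism (Pitt, 1978).

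In this article, we show that the answer depends on the regularity of both the noise and the effect. Section 2 sets out the model. Section 3 determines the cost of the correction across depths. Section 4 gives the loss of power, its sharp boundary and three situations in which it does not occur. The proofs are in Appendix A.

## 2 The Cluster Depth Tests in a Gaussian Model

Fix a window $[0,T]$ and let $\Delta=T/m$. At the time points $0,\Delta,\dots,T$ we observe the statistical signal
$$Y(t)=\mu(t)+X(t),$$
where $\mu$ is the effect and $X$ is a continuous, centred, stationary Gaussian process of variance one. Except in Theorem 3(a), its autocovariance is
$$r(t)=\exp(-|t|^\kappa),\qquad 0<\kappa<2. \tag{1}$$
The case $\kappa=1$ is the exponential autocovariance simulated by Frossard and Renaud. We put $\sigma_h=\sqrt{1-r(h)^2}$, and write $\varphi$ and $\Psi$ for the standard normal density and upper tail. Null distributions are computed from the law of $X$, which is what permutations approximate when there are many participants.

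Fix a threshold $u>0$. A *cluster* is a maximal run of time points with $|Y|>u$, which corresponds to thresholding the $F$ statistic $Y^2$ at $u^2$. It is *interior* if it contains neither $0$ nor $T$. If $s$ is the time point just before a cluster, a point $t$ of that cluster has *head depth* $h=t-s$. The $j$th depth is thus $h=j\Delta$.

Under $\mu=0$, let $D_h$ be the largest $|X(t)|$ among points of head depth $h$, or $0$ if there is none. For a set $J$ of depths, define
$$p_h(y)=\Pr(D_h\ge y),\qquad \Phi_J(q)=\Pr\Big(\min_{h\in J}p_h(D_h)\le q\Big).$$
At level $\alpha$, Algorithm 2 of Frossard and Renaud (2022) takes the following form.

> **Algorithm 1: Inference from the head of one cluster.**
>
> 1. Set $P_h=p_h(|Y(t)|)$ if the cluster has a point $t$ of head depth $h$, and $P_h=1$ otherwise. Let $J$ contain all depths.
> 2. Remove from $J$ every $h$ with $\Phi_J(P_h)\le\alpha$.
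> 3. Repeat step 2 until nothing more is removed. Reject the points whose depths were removed.

Reversing time gives the tail depths and the tail test, with the same $p_h$ and $\Phi_J$. A *discovery* is a point of an interior cluster that both tests reject.

## 3 The Cost of the Correction across Depths

The first pass of Algorithm 1 tests every depth at the level
$$\gamma_m=\sup\{q:\Phi_{\rm all}(q)\le\alpha\},$$
so $\alpha/\gamma_m$ is an effective number of tests. Some restriction on $\alpha$ is needed: if $\alpha\ge\Pr(\sup|X|>u)$, every point of an interior cluster is a discovery. We define $\alpha_0>0$ by
$$\frac1{\alpha_0}=\frac1{T^2}\int_0^T\!\!\int_0^T k(|s-t|)\,ds\,dt,\qquad k(d)=\frac1{\sigma_d}\exp\Big(\frac{u^2r(d)}{1+r(d)}\Big).$$
As $T\to\infty$, $\alpha_0\to1$. For $\kappa=1$ we have $k(d)\le e^{u^2/2}(1+(2d)^{-1/2})$. With $u=1.96$ and $T\ge1$, this gives $1/\alpha_0<19.8$. For exponential noise, the usual 5% threshold and level are therefore covered once the window spans one correlation length.

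**Theorem 1.** *Assume (1) and $0<\alpha<\alpha_0$. There are constants $c,C>0$ such that, for all large $m$,*
$$c\,(\log m)^{-1-1/\kappa}\le\gamma_m\le C\,(\log m)^{-1-1/\kappa}.$$

The proof is in Appendix A.4. Rough noise crosses the threshold at all scales, and the depths span about $\log m$ octaves. A significant head at a small depth is a rise of order $\sqrt{\log m}$ standard deviations. Such rare rises decorrelate when the depth changes by a fraction $(\log m)^{-1/\kappa}$, so an octave contributes about $(\log m)^{1/\kappa}$ tests.

## 4 Power at High Sampling Rates

### 4.1 Gradual Effects

Fix $0<t_0<t_1<T$ and let
$$B_m=\sqrt{(2+2/\kappa)\log\log m}.$$

**Theorem 2.** *Assume (1) and $0<\alpha<\alpha_0$. Let the effects $\mu_m$ vanish outside $(t_0,t_1)$.*

*(a) If $\mu_m$ is Lipschitz on $[0,T]$ with constant $o(B_m)$, the probability of at least one discovery tends to $0$. In particular, this holds for a fixed Lipschitz effect.*

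*(b) Let $\mu_m=AB_mf$, where $A>0$ and $f$ is Lipschitz on $[0,T]$ and positive on $(t_0,t_1)$. Put*
$$A_*=\inf_{t_0<t<t_1}\frac{\sigma_{\max(t-t_0,\;t_1-t)}}{f(t)}.$$
*If $A<A_*$, the probability of at least one discovery tends to $0$. If $A>A_*$, the probability of a discovery in $(t_0,t_1)$ has lower limit at least $1-2\Psi(u)$.*

At the usual threshold, the limiting power thus jumps from $0$ to at least 95% at $A_*$. Part (a) includes effects that max-$T$ detects with probability arbitrarily close to one. It also includes $\mu=0$, so the FWER under the full null tends to $0$.

The proof is in Appendix A.5 and has three ingredients. First, a Lipschitz effect is invisible at small depths, so stepping down does not reduce the order of the correction. Second, noise can make a short cluster extreme from one side, but asymptotically never from both sides at the same point. Third, at a fixed depth $h$ the critical value is asymptotic to $\sigma_hB_m$, which diverges.

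### 4.2 Smooth Noise, Square Effects and Weighted Depths

We define the *weighted cluster depth tests* by replacing $p_h$, at the $j$th depth, with
$$\min\{1,\,(1+\log(m/j))^\beta\,p_h\},$$
both in $P_h$ and in $\Phi_J$. Any rejection requires one at the first pass, so the FWER under the full null is still at most $\alpha$.

**Theorem 3.** *Let $0<\alpha<1$. In each case below there is a constant $y_0>u$, independent of $m$ and of the effect, such that the statement holds for all large $m$.*

*(a) Suppose, instead of (1), that $X$ has continuously differentiable paths and a spectral density. Then $\gamma_m$ is bounded away from $0$, and every point of an interior cluster with $|Y(t)|\ge y_0$ is a discovery.*

*(b) Under (1), if $|Y|\ge y_0$ throughout an interior cluster, all its points are discoveries.*

*(c) Under (1), for the weighted tests with $\beta>1+1/\kappa$, every point of an interior cluster with $|Y(t)|\ge y_0$ is a discovery.*

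The proof is in Appendix A.6. Part (a) covers the Gaussian autocovariance and ideally low-pass filtered noise with a fixed cutoff.

By (b), all time points of a square effect $A\mathbf 1_{[t_0,t_1]}$ are discovered with a probability whose lower limit is at least
$$1-4\Psi(u)-\Pr(\sup|X|>A-y_0).$$
Here the step-down structure helps. A jump is overwhelmingly significant at the small depths, and their removal lifts the correction from the larger ones. Square effects, which are used in the main simulations of Frossard and Renaud, can therefore behave very differently from gradual ones.

### 4.3 Limitations

Our results concern one channel and exact Gaussian null distributions. We do not treat a finite number of participants or permutations. The divergence is slow: for $\kappa=1$, $B_m$ is about $2.7$ at $m=400$ and $3.1$ at $m=40000$. The theorems do not quantify the loss at a given $m$. Model (1) describes recordings whose bandwidth grows with the sampling rate, whereas oversampling a smooth signal falls under Theorem 3(a). Finally, we make no claim about strong FWER control for the weighted tests.

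## 5 Conclusion

In the Gaussian model with autocovariance (1) and $\alpha<\alpha_0$, refining the sampling eventually removes all the power of the cluster depth tests against a fixed Lipschitz effect inside the window. The cause is that all depths receive the same level, while most of the effective tests concern depths too small to see the effect. With smooth noise or weighted depths, a sufficiently large fixed effect remains detectable at all high sampling rates.

## Appendix A: Proofs of the Theorems

### A.1 Notation and Gaussian Facts

Constants $c,C>0$ may change from line to line and never depend on $m$ or on a depth. We write $\asymp$ for equality up to such constants. Put
$$H=\kappa/2,\qquad \nu=\min(\kappa,1),\qquad \chi=\nu-H=\min(H,1-H),$$
$$L_h=1+\log(T/h),\qquad w_h=hL_h^{-1/\nu},\qquad b_h=h^HL_h^{-1/2},\qquad n_h=\frac{b_h}{w_h+\Delta}.$$
We drop the index $h$ when it is clear. Note that $\sigma\asymp h^H$, $w\le h/L$ and $w^H\le b$, and that $w$ and $b$ increase with $h$. A number $v>0$ is *admissible* for $h$ if $(1-H)L\le v^2\le6L$. In that case $b\asymp\sigma/v$.

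**Normal tails.** For $v\ge1$ and $z\ge0$,
$$\Psi(v+z)\le e^{-vz}\Psi(v),\qquad \Psi(v-z)\le e^{2vz}\Psi(v). \tag{2}$$

**Oscillations.** Let $W$ be a continuous centred Gaussian process with $\mathrm E(W(y)-W(y'))^2\le C|y-y'|^\kappa$. Dudley's bound and the Borell–TIS inequality (Adler & Taylor, 2007, Theorems 1.3.3 and 2.1.1) give, on an interval of length $a$,
$$\Pr(\operatorname{osc}W>za^H)\le Ce^{-cz^2}. \tag{3}$$
By the Borel–Cantelli lemma on dyadic intervals,
$$\Theta=\sup_{[0,T]}|X|+\sup_{0\le t<t'\le T}\frac{|X(t')-X(t)|}{(t'-t)^HL_{t'-t}}$$
is almost surely finite.

**Local nondeterminism.** If $|s_i-t|\ge a$ for all $i$, with $a\le T$, then for any coefficients $z_i$,
$$\operatorname{Var}\Big(X(t)-\sum z_iX(s_i)\Big)\ge ca^\kappa. \tag{4}$$
Indeed, the spectral density of $X$ is a symmetric $\kappa$-stable density, hence at least $c(1+|\omega|)^{-1-\kappa}$. Take a smooth function $\psi(x)=\int e^{i\omega x}\hat\psi(\omega)d\omega$ supported in $(-1,1)$, with $\psi(0)=1$. Then $\int(1-\sum z_ie^{i\omega(s_i-t)})\,a\hat\psi(a\omega)\,d\omega=1$, and the Cauchy–Schwarz inequality gives (4).

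**Regression on two points.** Let $\xi=\xi_{s,h}=(X(s+h)-r(h)X(s))/\sigma_h$, a standard normal variable. We have
$$X(s+y)=r(y)X(s)+\sigma_hg(y)\xi+R(y),\qquad g(y)=\frac{r(h-y)-r(y)r(h)}{\sigma_h^2}. \tag{5}$$
Here $X(s)$, $\xi$ and the process $R$ are independent, $R(0)=R(h)=0$, and (3) applies to $R$. Uniformly in $h\le T$,
$$g(y)\asymp(y/h)^\nu\ \text{ on }[0,h],\qquad |g(y)-1|\le C(y/h-1)^\nu\ \text{ on }[h,2h],\qquad \sigma_h|g(y)|\le\sigma_y. \tag{6}$$
For the first relation, the numerator of $g$ is of order $y^\kappa+h^\kappa-(h-y)^\kappa$, and $1-(1-z)^\kappa\asymp z$ on $[0,1]$. For the second, the numerator differs from $\sigma_h^2$ by at most $(y-h)^\kappa+y^\kappa-h^\kappa$. The third is the Cauchy–Schwarz inequality.

**Two simple upper bounds.** If $D_h\ge u+z$, then $|X(s)|\le u$ and $|X(s+h)|\ge u+z$ for some $s$. Covering $[0,T]$ by overlapping intervals of length $2h$, and using (3), gives
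$$p_h(u+z)\le Ch^{-1}\exp(-cz^2/h^\kappa). \tag{7}$$
The same event implies $\sup_s|\xi_{s,h}|\ge z/\sigma_h$. By the Borell–TIS inequality,
$$p_h(u+\sigma_hv)\le2\exp(-(v-C_\varepsilon)^2/2)\qquad(h\ge\varepsilon,\ v\ge C_\varepsilon). \tag{8}$$

**Depths close to $T$.** When $\Delta\le\varepsilon$, a depth above $T-\varepsilon$ requires a threshold crossing within $2\varepsilon$ of an end of the window. Let $e(\varepsilon)$ be the probability that $|X|=u$ somewhere in $[0,2\varepsilon]\cup[T-2\varepsilon,T]$. By continuity, $e(\varepsilon)\to0$ as $\varepsilon\to0$.

### A.2 Tails of the Cluster Depth Distributions

**Lemma 1.** *For every $\varepsilon>0$ there are $c,v_0>0$ such that, for all depths $h\le T-\varepsilon$ and all $v\ge v_0$,*
$$p_h(u+\sigma_hv)\ge c\,\sigma_h\Psi((1+\varepsilon)v).$$

*Proof.* By (6), we can choose $\eta\in(0,1)$ such that $\eta T\le\varepsilon$ and $(1+\varepsilon)g\ge1+\varepsilon/2$ on $[h,(1+\eta)h]$. Use (5) with $s=0$, and consider the independent events
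$$u(1-\sigma)\le X(0)\le u,\qquad \xi\ge(1+\varepsilon)v,\qquad \sup_{[0,2h]}|R|\le Ch^H.$$
For large $C$, their intersection has probability at least $c\sigma\Psi((1+\varepsilon)v)$. On it, $X(y)\ge u-C\sigma+(1+\varepsilon)\sigma vg(y)$ for $0\le y\le(1+\eta)h$.

For large $v$, it follows that $X>u$ on $[\eta h,h]$ and $X\ge u+\sigma v$ on $[h,(1+\eta)h]$. Let $s'$ be the last time point in $[0,\eta h]$ with $|X(s')|\le u$. Then $s'+h$ has head depth $h$, so $D_h\ge u+\sigma v$. ∎

We call $[h,h+\delta]$, with $\delta=hL_h^{-1/\kappa}$, the *cell* of $h$. Note that $\delta\ge w$ and $\delta^H=b$.

**Lemma 2.** *If $h$ is small enough, $w_h\ge\Delta$ and $v$ is admissible, then*
$$\Pr\big(D_{h'}\ge u+\sigma_{h'}v\text{ for some depth }h'\text{ in the cell of }h\big)\le Cn_h\Psi(v).$$

*Proof.* The time point $s$ preceding the cluster lies in one of at most $C/w$ blocks of length $w$. As $b/w\le2n$, it suffices to bound the contribution of one block by $Cb\Psi(v)$. Translate the block to $[0,w]$ and apply (5) at $0$.

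Let $M=b^{-1}\sup|R|$, the supremum being over $[0,2w]\cup[h,h+2\delta]$. By (3), $\Pr(M>z)\le Ce^{-cz^2}$. The start of the cluster gives some $y\in[0,2w]$ with $|X(y)|=u$. There, $\sigma g(y)\le Cb/v$ and $1-r(y)\le b$, so
$$\big||X(0)|-u\big|\le Cb\,(1+M+|\xi|/v). \tag{9}$$
By independence, (9) and $|\xi|>v$ hold together with probability at most $Cb\Psi(v)$.

Suppose now that $|\xi|\le v$. By (5) and (6),
$$u+\sigma_{h'}v\le|X(s+h')|\le|X(0)|+\sigma_{s+h'}|\xi|+bM.$$
Since $\sigma_y^2/y^\kappa$ decreases, $\sigma_{s+h'}\le(1+C/L)\sigma_{h'}$. With (9), this yields $|\xi|\ge v-C(1+M)/v$. Conditioning on $M$ and using (2), the probability of this case is at most
$$Cb\,\Psi(v)\,\mathrm E\big[(1+M)e^{C(1+M)}\big]\le Cb\,\Psi(v).\qquad∎$$

The next lemma gives the matching lower bound. It also shows that depths a few cells apart act as separate tests.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are $K\ge1$, $\varepsilon_0\in(0,1/4]$ and $h_0,C>0$ with the following property. Let $J$ be a nonempty set of depths at most $h_0$ such that*
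$$4KL_h^{-1/\kappa}\le\log(h/h')\le\varepsilon_0L_h\qquad\text{for all }h'<h\text{ in }J.$$
*For $h\in J$ let $v_h$ be admissible, with $n_h\Psi(v_h)=\lambda$ not depending on $h$. Then*
$$\Pr\big(D_h\ge u+\sigma_h(v_h-C/v_h)\text{ for some }h\in J\big)\ge\frac{1-\varepsilon}{\alpha_0^{-1}+C/(\lambda|J|)}.$$

*Proof.* Terms $o(1)$ refer to $h_0\to0$ with $K$ fixed, and are uniform in everything else.

*Step 1: events that force a steep head.* Let $a_h=\Delta\lceil Kw/\Delta\rceil$, and let $S_h$ be the set of multiples of $a_h$ in $[0,T-2h]$. For $s\in S_h$, let $E_{s,h}$ be the intersection of three independent events: $X(s)\in[u-b,u]$, $\xi_{s,h}\ge v$, and
$$G=\big\{|R(y)|\le\tfrac12\sigma vg(y)\text{ on }[Kw,h],\quad |R(y)|\le Kb\text{ on }[h,h+Kw]\big\}.$$
For $y\le h$, (6) gives $\sigma vg(y)\ge cb(y/w)^\nu\ge c(y/w)^\chi y^H$. Applying (3) on $[0,2^{i+1}Kw]$ for each $i\ge0$, and on $[h,h+Kw]$, we obtain
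$$\Pr(G^c)\le C\sum_{i\ge0}e^{-c(2^iK)^{2\chi}}+Ce^{-cK^{2-2H}}.$$
Fix $K$ so large that this is below $\varepsilon/4$ and that $\frac12\sigma vg(y)>2b$ on $[Kw,h]$.

On $E_{s,h}$ we have $r(y)X(s)\ge u-2b$ for $y\le2h$. Hence (5) and (6) give
$$X>u\ \text{ on }[s+Kw,s+h],\qquad X\ge u+\sigma(v-C/v)\ \text{ on }[s+h,s+h+Kw]. \tag{10}$$
As in Lemma 1, it follows that $D_h\ge u+\sigma(v-C/v)$.

Let $N$ count the events $E_{s,h}$ that occur. Put $\pi_h=\varphi(u)b_h\Psi(v_h)$ and $\Lambda=\sum_{h\in J}|S_h|\pi_h\asymp\lambda|J|$. Then $\mathrm EN\ge(1-\varepsilon/4-o(1))\Lambda$. Since $\Pr(N>0)\ge(\mathrm EN)^2/\mathrm EN^2$, it remains to prove
$$\mathrm EN^2\le C\Lambda+(1+o(1))\Lambda^2/\alpha_0. \tag{11}$$

The diagonal terms contribute at most $C\Lambda$. Consider distinct pairs $(s,h)$ and $(s',h')$ with $h'\le h$, and let $d=|s-s'|$. Primes denote quantities attached to the second pair, so that $L\le L'\le2L$. We call the pairs *distant* if $d\ge h^{1-\varepsilon_1}$, and *near* otherwise. The constant $\varepsilon_1\in(0,1)$ is chosen in Step 3.

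*Step 2: distant pairs.* The variables $U=X(s)$ and $V=(X(s')-r(d)X(s))/\sigma_d$ are independent and standard normal. We have $1-r(h)\le h^\kappa$, and the first two derivatives of $r$ are $O(t^{\kappa-1})$ and $O(t^{\kappa-2})$. Hence the covariances of $\xi,\xi'$ with $U,V$ are $O((h/d)^\chi)$, and $\operatorname{Cov}(\xi,\xi')=O((h/d)^{2-\kappa}+h^H)$. All of these are $O(h^c)$.

When $X(s)\in[u-b,u]$ and $X(s')\in[u-b',u]$, we have $U=u+O(h^c)$ and $V=u(1-r(d))/\sigma_d+O(h^c)$, and both are bounded. The density of $(X(s),X(s'))$ is therefore $(1+o(1))\varphi(u)^2k(d)$ on this rectangle.

Given such values, $(\xi,\xi')$ has mean $O(h^c)$ and covariance matrix $I+O(h^c)$. Its density at $|z|\ge1$ is at most $(1+o(1))(2\pi)^{-1}\exp(-(1-Ch^c)|z|^2/2)$. As $h^cL\to0$, integration gives
$$\Pr(E_{s,h}\cap E_{s',h'})\le(1+o(1))\,k(d)\,\pi_h\pi_{h'}.$$
Both lattice spacings are at most $2h=o(d)$, and $k(d+o(d))\sim k(d)$ uniformly. Comparing sums with integrals, the distant pairs contribute at most $(1+o(1))\Lambda^2/\alpha_0$.

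*Step 3: near pairs.* If both events occur, (10) shows that $s'\notin[s+Kw,s+h]$ and $s\notin[s'+Kw',s'+h']$. Put $x=\log(h/h')$. Two cases remain.

- (I) $d<Kw$. Then $h'<h$, because $a_h\ge Kw$. Moreover $h-h'\ge h\min(1,x)/2\ge2Kw$. So $s+h$ is at distance at least $h\min(1,x)/4$ from $s$, $s'$ and $s'+h'$.
- (II) The intervals $[s,s+h]$ and $[s',s'+h']$ are disjoint. Then one end of the first is at distance at least $h$ from the other three ends.

Apply (4) to $\xi-\xi'$. It gives $1-\operatorname{Cov}(\xi,\xi')\ge\theta$, where $\theta=c_1\min(1,x)^\kappa$ in case (I) and $\theta=c_1$ in case (II). The constant $c_1\le1$ does not depend on $\varepsilon_0$ or $\varepsilon_1$.

Since $n_h\Psi(v)=n_{h'}\Psi(v')$ and $|\log(n_h/n_{h'})|\le Cx$, (2) gives $|v-v'|\le Cx/\sqrt L$. For small $\varepsilon_0$ and $h_0$, it follows that
$$|v-v'|+Ch^\chi\le\theta v'/8. \tag{12}$$
When $\theta=c_1$, this uses $x\le\varepsilon_0L$. Otherwise $L^{-1/\kappa}\le x\le1$, so that $x^{1-\kappa}=o(L)$ and $\theta\ge c_1/L$.

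As $r$ is $\nu$-Hölder, $\operatorname{Cov}(\xi,X(s'))=O(h^\chi)$, while $\xi'$ is independent of $X(s')$. Given a value of $X(s')$ in $[u-b',u]$, the sum $\xi+\xi'$ thus has mean $O(h^\chi)$ and variance at most $4-2\theta$. By (12), it exceeds $v+v'$ with probability at most
$$\Psi\big(v'(1-\theta/16)(1+\theta/4)\big)\le\Psi\big(v'(1+\theta/8)\big).$$
With (2), we obtain
$$\Pr(E_{s,h}\cap E_{s',h'})\le C\pi_{h'}e^{-(1-H)\theta L/8}.$$

We now sum over $(s,h)$ for fixed $(s',h')$, noting that $|J|\le CL^{1+1/\kappa}$. In case (I), each $h$ allows at most two values of $s$. For the $i$th element of $J$ above $h'$, the spacing condition gives $\theta L\ge c\min(L,i^\kappa)$. The sum is therefore at most $C\pi_{h'}$.

In case (II), there are at most $CL^Ce^{\varepsilon_1L'}$ near pairs, and each contributes at most $C\pi_{h'}e^{-(1-H)c_1L'/16}$. We take $\varepsilon_1<(1-H)c_1/16$, so this sum is $o(\pi_{h'})$. The near pairs contribute at most $C\Lambda$ in total, which proves (11). ∎

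Apply Lemma 3 with $J=\{h\}$ and $v_h=v+C/v$. Using (2), we obtain, for all small enough depths $h$,
$$p_h(u+\sigma_hv)\ge c\min\{1,n_h\Psi(v)\}\qquad\text{when }(1-H)L_h\le v^2\le5L_h. \tag{13}$$

### A.3 Levels That Can Be Used Simultaneously

**Lemma 4.** *Let $0<\alpha<1$ and $\beta>1+1/\kappa$. There is $c_0\in(0,1)$ such that, for all large $m$:*

*(i) $\Phi_{\{h\ge\ell\}}(c_0L_\ell^{-1-1/\kappa})\le\alpha$ for every depth $\ell$;*

*(ii) $\Pr\big(L_h^\beta\,p_h(D_h)\le c_0\text{ for some depth }h\big)\le\alpha$.*

*Proof.* In (i), consider the depths $h\ge\ell$ and put $q_h=c_0L_\ell^{-1-1/\kappa}$. In (ii), put $q_h=c_0L_h^{-\beta}$. In both cases $q_h\le c_0$. We bound the probability that $p_h(D_h)\le q_h$ for some $h$ in each of four groups.

*Depths $h\le h_1$ with $w_h\ge\Delta$, where $h_1$ is a small constant.* We claim that the cell of $h$ contributes at most $C(q_h+h)$. Let $\lambda=C_1(q_h+h)$ with $C_1$ large. We may assume $\lambda\le1$, and we define $v$ by $n_h\Psi(v)=\lambda$. Since $n_h=h^{H-1+o(1)}$,
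$$2(1-H)-o(1)\le v^2/L_h\le2(2-H)+o(1).$$
Both $n$ and $q$ vary by a bounded factor on the cell. So (13) gives $p_{h'}(u+\sigma_{h'}v)>q_{h'}$ for every depth $h'$ in it, if $C_1$ is large. Thus $p_{h'}(D_{h'})\le q_{h'}$ forces $D_{h'}>u+\sigma_{h'}v$, and Lemma 2 proves the claim.

Cover the group by consecutive cells, starting at its smallest depth. At most $Ci^{1/\kappa}$ of them have $i\le L_h<i+1$ at their left end. In both (i) and (ii), the total is at most
$$Cc_0+C\sum_{i\ge L_{h_1}-1}i^{1/\kappa}e^{-i}.$$
We fix $h_1$ so that the second term is below $\alpha/4$.

*Depths with $w_h<\Delta$.* For $h=j\Delta$ this means $j<L_h^{1/\nu}$. In (i), there are at most $L_\ell^{1/\nu}\le L_\ell^{1+1/\kappa}$ such depths. In (ii), $q_h\le c_0j^{-\nu\beta}$ with $\nu\beta>1$. The union bound gives at most $Cc_0$.

*Depths $h>T-\varepsilon$.* Since $p_h(0)=1$, these contribute at most $e(\varepsilon)$. We fix $\varepsilon$ so that $e(\varepsilon)<\alpha/4$.

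*Depths $h_1<h\le T-\varepsilon$.* Choose $y$ with $\Pr(\sup|X|>y)<\alpha/4$. By Lemma 1, $p_h(y)$ is bounded below on this group, uniformly in $m$. For small $c_0$, the event $p_h(D_h)\le c_0$ therefore implies $\sup|X|>y$.

The four contributions sum to at most $3\alpha/4+Cc_0$, which is at most $\alpha$ for small $c_0$. ∎

### A.4 Proof of Theorem 1

The lower bound is Lemma 4(i) with $\ell=\Delta$.

For the upper bound, apply Lemma 3 with $(1-\varepsilon)\alpha_0>\alpha$. For $i=1,2$, choose a set of depths
$$J_i\subset\big[Tm^{-i(1+\varepsilon_0)/3},\;Tm^{-i/3}\big]$$
that satisfies the spacing condition and has $|J_i|\asymp(\log m)^{1+1/\kappa}$. This is possible because $L_h\asymp\log m$ and $\Delta/h\le m^{-1/6}$ on these intervals. For the same reason $w_h\ge\Delta$ there.

Take $\lambda=C_2/|J_i|$, where $C_2$ is so large that the bound of Lemma 3 exceeds $\alpha$. The corresponding $v_h$ satisfy $v_h^2\sim2(1-H)L_h$, so they are admissible. By Lemma 2 and (2), $p_h(u+\sigma_h(v_h-C/v_h))\le C\lambda$. Hence, for a suitable constant $C$ and all large $m$,
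$$\Phi_{J_1}(\bar q_m)>\alpha\quad\text{and}\quad\Phi_{J_2}(\bar q_m)>\alpha,\qquad\text{where }\bar q_m=C(\log m)^{-1-1/\kappa}. \tag{14}$$
As $\Phi_J$ increases with $J$, we get $\gamma_m\le\bar q_m$. ∎

### A.5 Proof of Theorem 2

We first prove the two statements that there is no discovery. Write $B=B_m$, so that $\bar q_m=Ce^{-B^2/2}$. Put
$$h_m=B^{-2/(1-H)},\qquad v_h^*=\sqrt{2(1-H)L_h}.$$
Fix a small $\varepsilon>0$. A point $t$ of head depth $h$ is *extreme from the head* if $p_h(|Y(t)|)\le\bar q_m$, and similarly from the tail. For large $m$, a point that is extreme at depth $h$ satisfies
$$|Y(t)|\ge u+(1-\varepsilon)\sigma_hv_h^*\qquad\text{if }h\le h_m, \tag{15}$$
$$|Y(t)|\ge u+(1-\varepsilon)\sigma_hB\qquad\text{if }h_m<h\le T-\varepsilon. \tag{16}$$
Indeed, $n_h\ge b_h/(2h)$ implies $n_h\Psi((1-\varepsilon)v_h^*)\ge1$ for small $h$, so (13) gives (15). Lemma 1 gives (16), because $\sigma_{h_m}\Psi((1-\varepsilon^2)B)/\bar q_m\to\infty$.

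We work on the event $\Theta\le K_0$, for an arbitrary constant $K_0$. The Lipschitz constant of $\mu_m$ is $O(B)$. Over a distance $h=O(h_m)$, the effect therefore changes by $o(h^H)$, and $Y$ changes by $O(h^HL_h)$.

*Step 1: with probability tending to one, every discovery is extreme from both sides.* Suppose that one cluster has points extreme from the head at depths $h\in J_1$ and $h'\in J_2$. Let $s$ be the time point preceding it. Round $s$ down to a multiple $\bar s$ of $(h')^{1+\varepsilon}$.

There is a threshold crossing within $2h'$ of $\bar s$, and shifting a point by $s-\bar s$ changes $X$ by $o((h')^H)$. Hence (15) gives
$$\big||Y(\bar s)|-u\big|\le(h')^{H-\varepsilon},\qquad |\xi_{\bar s,h}|\ge(1-2\varepsilon)v_h^*,\qquad |\xi_{\bar s,h'}|\ge(1-2\varepsilon)v_{h'}^*.$$
The first event has probability at most $C(h')^{H-\varepsilon}$ and is independent of the other two. By (6), the correlation of the two variables $\xi$ is $O((h'/h)^\chi)=o(1)$. The sum of their squares is thus at most $1+o(1)$ times a chi-squared variable with two degrees of freedom.

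Summing over $\bar s$, the probability is at most
$$C(h')^{-1-\varepsilon}\,(h')^{H-\varepsilon}\,(hh')^{(1-H)(1-5\varepsilon)}\le Cm^{-(1-H)/3+C\varepsilon}.$$
The number of pairs $(h,h')$ is at most a power of $\log m$, so the total tends to $0$ when $\varepsilon$ is small.

Outside this event, each cluster has no extreme point at the depths of $J_i$, for some $i\in\{1,2\}$. As long as $J\supset J_i$ in Algorithm 1, (14) shows that every removed depth has $P_h<\bar q_m$. No depth of $J_i$ is then removed. By induction, $J\supset J_i$ at all passes, and every rejected point is extreme. The tail test is symmetric.

*Step 2: with probability tending to one, no point with both depths at most $h_m$ is extreme from both sides.* Let $t$ be such a point and $h$ its larger depth. Let $s<t<s'$ be the time points just outside its cluster. By (15),
$$|2Y(t)-Y(s)-Y(s')|\ge2(1-\varepsilon)\sigma_hv_h^*.$$
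Choose a power of two $\ell$ with $\ell/2<h\le\ell$. Round the three points down to multiples $\bar s,\bar t,\bar s'$ of $\ell^{1+\varepsilon}$. Let $a,a'$ be the two resulting gaps, and let $\bar h=\max(a,a')\sim h$. With $Z=2X(\bar t)-X(\bar s)-X(\bar s')$, we have
$$\big||Y(\bar s)|-u\big|\le\ell^{H-\varepsilon},\qquad |Z|\ge2(1-2\varepsilon)\sigma_{\bar h}v_\ell^*.$$

Since $r$ decreases,
$$\operatorname{Var}Z=4(1-r(a))+4(1-r(a'))-2(1-r(a+a'))\le6(1-r(\bar h))=(3+o(1))\sigma_{\bar h}^2.$$
Given $X(\bar s)=z$ with $|z|\le K_0$, the variance of $Z$ is no larger and its mean is $O(\ell^\kappa)=o(\sigma_{\bar h})$. One triple thus has probability at most $C\ell^{H-\varepsilon}\ell^{\frac43(1-H)(1-5\varepsilon)}$.

There are at most $C\ell^{-1-3\varepsilon}$ triples, so the scale $\ell$ contributes at most $C\ell^{(1-H)/3-C\varepsilon}$. For small $\varepsilon$, the sum over the powers of two $\ell\le2h_m$ tends to $0$.

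*Step 3: larger depths.* Let $t$ be extreme from both sides, with larger depth $h>h_m$. Since $Y=X$ near the ends of the window, the case $h>T-\varepsilon$ has probability at most $e(\varepsilon)$. Otherwise (16) holds.

Let $s$ be a time point just outside the cluster with $|t-s|=h$. Then $|Y(s)|\le u$, and $|X(t)-X(s)|\le K_0h^HL_{h_m}=o(\sigma_hB)$ because $L_{h_m}=O(\log B)$. Therefore
$$\operatorname{Lip}(\mu_m)\,h\ge\tfrac12\sigma_hB\ge c\,h^HB. \tag{17}$$
In case (a), this is impossible for large $m$.

In case (b), (17) gives $h\ge c$. Then (16) gives $Af(t)\ge(1-2\varepsilon)\sigma_h\ge c$ for large $m$. Hence $t\in[t_0+\eta,t_1-\eta]$ for every small enough constant $\eta>0$. For large $m$ we have $Y>u$ on that interval, so $h\ge\max(t-t_0,t_1-t)-\eta$. Taking $\eta$ small yields $A\ge(1-3\varepsilon)A_*$. This is false when $A<A_*$ and $\varepsilon$ is small.

In both cases, the probability of a discovery has upper limit at most $\Pr(\Theta>K_0)+e(\varepsilon)$. We let $K_0\to\infty$ and $\varepsilon\to0$.

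*Step 4: detection when $A>A_*$.* Choose $t\in(t_0,t_1)$ and $\varepsilon>0$ with $Af(t)>(1+2\varepsilon)\sigma_{\max(t-t_0,t_1-t)}$. Let $t^{(m)}$ be a time point nearest to $t$. The event $\{X(t_0)<u,\ X(t_1)<u\}$ has probability at least $1-2\Psi(u)$. Fix a path in this event and a small $\eta>0$.

For large $m$, we have $Y>u$ on $[t_0+\eta,t_1-\eta]$. Also $Y<u$ at the last time point before $t_0$ and at the first one after $t_1$. Consecutive values of $Y$ differ by $o(1)$, so $Y$ cannot jump over $[-u,u]$.

Hence $t^{(m)}$ eventually lies in an interior cluster, and its depths tend to $t-t_0$ and $t_1-t$. For each of these depths $h$, we eventually have $Y(t^{(m)})\ge u+(1+\varepsilon)\sigma_hB$. By (8), both $p$-values are $o(e^{-B^2/2})$, which is $o(\gamma_m)$ by Theorem 1. Both tests reject $t^{(m)}$ at their first pass, and Fatou's lemma completes the proof. ∎

### A.6 Proof of Theorem 3

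*(a)* The law of $X$ has full support in $C^1[0,T]$. To see this, recall that the support of a centred Gaussian measure is a closed subspace. Let $Q$ be a continuous linear functional with $Q(X)=0$ almost surely. The entire function $\omega\mapsto Q(e^{i\omega\,\cdot})$ vanishes almost everywhere on the set where the spectral density is positive, so it vanishes identically. Then $Q$ annihilates all polynomials, and $Q=0$. The Hahn–Banach theorem gives the claim.

Choose $K>0$ and $\varepsilon\in(0,T/2)$ with $\Pr(\sup|X'|>K)+e(\varepsilon)<\alpha/2$. With some probability $\pi>0$, we have $2K\le X'\le3K$ on $[0,T]$ and $X$ crosses $u$ in $(\varepsilon/4,3\varepsilon/4)$. For large $m$, this event implies $D_h\ge u+2K(h-\Delta)\ge u+Kh$ whenever $2\Delta\le h\le T-\varepsilon$. Thus $p_h(u+Kh)\ge\pi$ for those depths.

On the other hand, $D_h\le u+h\sup|X'|$ for every path. Treating $h=\Delta$ by the union bound, we obtain, for $0<q<\min(\pi,\alpha/2)$,
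$$\Phi_{\rm all}(q)\le q+\Pr(\sup|X'|>K)+e(\varepsilon)\le\alpha.$$
So $\gamma_m\ge q$. Choose $y_0>u$ with $\Pr(\sup|X|\ge y_0)\le q$. Then $p_h(y_0)\le q$ at every depth, and both tests reject at their first pass.

*(b)* Fix $\beta>1+1/\kappa$ and take $c_0$ from Lemma 4. By (7), there is $y_0>u$ such that
$$p_h(y_0)\le c_0L_h^{-\beta}\qquad\text{for all depths }h\text{ and all }m. \tag{18}$$
Suppose that Algorithm 1 stops while $J$ still contains a depth of the cluster. The smallest element $\ell$ of $J$ is then also a depth of the cluster. By (18) and Lemma 4(i),
$$\Phi_J(P_\ell)\le\Phi_{\{h\ge\ell\}}\big(c_0L_\ell^{-1-1/\kappa}\big)\le\alpha.$$
So $\ell$ would have been removed, a contradiction. The tail test is symmetric.

*(c)* At the $j$th depth, $L_h=1+\log(m/j)$. By (18), a point with $|Y(t)|\ge y_0$ has weighted $p$-values at most $c_0$ from both sides. By Lemma 4(ii), both weighted tests reject it at their first pass. ∎
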